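# Packet filter placement with k attackers per victim: sharp bounds for semi-maximal filters and for approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Route-based packet filters discard packets with forged source addresses. Armbruster, Smith and Park showed that when all node pairs communicate and no forgery is tolerated, semi-maximal filters are as good as maximal ones, and optimal placement reduces to vertex cover. We determine how far these results extend when each node may be attacked from at most $k$ origins, assuming complete communication and destination-based routing. For each fixed $k\ge1$, the worst-case ratio between the numbers of semi-maximal and maximal filters required is exactly $1+k/2$ for symmetric single-path routing, exactly $1+k$ when initial segments of routes are routes, and linear in the network size in general. For each fixed $k\ge3$ and either filter type, we give a $(k+1)$-approximation algorithm and show that any smaller constant is NP-hard to achieve. When $k$ is part of the input and routing is single-path, maximal filter placement has a logarithmic approximation, whereas semi-maximal filter placement on $n$ nodes is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$.

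*Keywords:* Combinatorial optimization; Route-based packet filtering; IP traceback; Approximation algorithms; Vertex cover

## 1. Introduction

A denial of service attack is hard to trace when its packets carry forged source addresses. Park and Lee [9] proposed installing filters at selected nodes to test whether the arc on which a packet arrives agrees with its header. A *maximal* filter consults both the source and the destination address, and needs a table of quadratic size. A *semi-maximal* filter consults only the source address, and needs a table of linear size. In their experiments the two types performed similarly.

Armbruster, Smith and Park [1] studied the fewest filters that stop every forged packet. When all node pairs communicate, their Proposition 7 has two consequences: the filter types have the same optimum, and this optimum can be approximated within a factor of 2 through vertex cover. Because perfect security needs many filters, they proposed several relaxations for further study. The one they singled out as perhaps the most useful limits the number of origins able to attack any one node, so that a victim has a short list of suspects.

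We study this relaxation, with limit $k$, under complete communication and destination-based routing. The equivalence of the two filter types fails at $k=1$, and the size of the failure depends on the routing. For each fixed $k\ge1$, the worst-case ratio of the semi-maximal optimum to the maximal optimum is as follows.

| Routing | Worst-case ratio |
|---|---|
| Symmetric and single-path | exactly $1+k/2$ |
| Consistent (initial segments of routes are routes) | exactly $1+k$ |
| General, on $n$ nodes | $\Theta(n)$ |

The last ratio occurs on planar networks with minimum-hop routing. There, four maximal filters leave at most one attacker per victim, while $n-k-3$ semi-maximal filters are needed to leave at most $k$.

We then turn to approximation. The problem is a hitting set problem with sets of size at most $k+2$, which suggests that the factor 2 of [1] should become $k+2$. We show that for every fixed $k\ge3$ the best factor is $k+1$ for both filter types, unless P = NP. When $k$ is part of the input, the two types differ sharply in approximability, even under single-path routing.

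The closest algorithmic result that we know is due to Fujito, Kimura and Mizuno [4]. They obtain the ratio $\max\{2,b+1\}$ for deleting nodes from a digraph to meet in-degree bounds of at most $b$, and also prove hardness results for partially bounded degree deletion. Their problem describes attacks between adjacent unfiltered nodes. In ours, a filtered node can also be a victim, and the success of an attack depends on filters all along its route. Our rounding follows the scheme that Krivelevich [7] used for triangle covers. The new ingredient is a family of valid inequalities that makes the residual instance 5-colorable for every $k\ge2$.

Section 2 states the model, and Section 3 compares the two filter types. Sections 4 and 5 treat approximation for fixed and unbounded $k$. Section 6 lists the cases that remain open.

## 2. Problem description and basic properties

### 2.1. Network model

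We use the model of [1] with a complete communication set. Let $G(N,A)$ be a directed graph with $n=|N|\ge3$. An *edge* is a pair of opposite arcs.

For each destination $d$, the routing specifies an acyclic spanning subgraph $D_d$ in which $d$ is the only node with no outgoing arc. The *routes* from $o\ne d$ to $d$ are the directed paths from $o$ to $d$ in $D_d$. In particular, final segments of routes are routes. If $(u,v)$ is an arc of $D_d$, then $v$ is a *next hop* of $u$ toward $d$. The set $P_d$ of *transit nodes* consists of the nodes other than $d$ that have an entering arc in $D_d$.

We call the routing

- *single-path* if all next hops are unique;
- *consistent* if every initial segment of a route is a route;
- *symmetric* if the reverse of every route is a route.

Symmetric routing is consistent, because reversal exchanges initial and final segments. Routing along unique shortest paths is single-path and consistent. It is also symmetric if the graph and its lengths are undirected.

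Suppose that a packet with purported source $s$ and destination $d$ enters a filter node on arc $a$. A maximal filter accepts it if and only if $a$ lies on a route from $s$ to $d$. A semi-maximal filter accepts it if and only if $a$ lies on a route from $s$ to some destination. Filter nodes originate no forged packets, and packets with $s=d$ are always discarded.

### 2.2. Filter placement with k attackers

Let $H\subseteq N$ be the set of filter nodes. A node $o\notin H\cup\{d\}$ *attacks* $d$ if, for some $s\notin\{o,d\}$ and some route from $o$ to $d$, every filter on the route accepts the header $(s,d)$. This includes the filter at $d$, if there is one.

The placement $H$ is *$k$-secure* if no node has more than $k$ attackers. Perfect security is the case $k=0$. We write $\mu_k$ and $\sigma_k$ for the minimum size of a $k$-secure placement of maximal and of semi-maximal filters, respectively.

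Adding filters never creates an attacker. An attack that passes maximal filters also passes semi-maximal filters, so $\mu_k\le\sigma_k$. Attackers can be found in polynomial time by a reachability computation in $D_d$ for each header $(s,d)$.

**Lemma 1.** *With maximal filters on $H$, a node $o\notin H\cup\{d\}$ attacks $d$ if and only if $o\in P_d$ or some next hop of $o$ toward $d$ lies outside $H$.*

**Proof.** If $(s,o)$ is an arc of $D_d$, then every route from $o$ to $d$ extends to a route from $s$, so $o$ can forge $s$.

Next let $v\notin H$ be a next hop of $o$, so that the arc $(o,v)$ is not inspected. If $v\ne d$, then $o$ can forge $v$. If $v=d$, it can forge any third address.

Conversely, if $o\notin P_d$, then the arcs leaving $o$ lie on no route to $d$ from another source. A filter at a next hop therefore drops every forged packet that $o$ sends to $d$. □

**Remark 2.** For $k$-security, the power of maximal filters is available with $n$ bits per arc. On arc $(u,v)$, drop the header $(s,d)$ exactly when $s\ne u$ and $u\notin P_d$. This rule drops only packets that a maximal filter drops, and the last paragraph of the proof still applies. It therefore leaves the same attackers as maximal filters do. The losses found in Section 3 thus come from ignoring the destination, rather than from the linear table size.

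## 3. Maximal versus semi-maximal filters

### 3.1. Consistent routing

**Proposition 3.** *If the routing is consistent, then $\sigma_k\le(1+k)\mu_k$. If it is symmetric and single-path, then $\sigma_k\le(1+k/2)\mu_k$.*

**Proof.** Let $H$ be a $k$-secure placement of maximal filters, and define
$$Z=\{z\notin H:\ (s,z,h)\text{ is a route for some }s\in N,\ h\in H\}.$$
We first show that semi-maximal filters on $H\cup Z$ are $k$-secure. Suppose that $o$ attacks $d$ under this placement, along a route with first arc $(o,v)$.

If $v\in H$, then $v$ accepts a forged address on $(o,v)$. This arc therefore lies on a route that does not start at $o$. Let $s$ be the predecessor of $o$ on that route. Since initial and final segments of routes are routes, $(s,o,v)$ is a route. Hence $o\in Z$, which is impossible for an attacker.

Thus $v\notin H$, and by Lemma 1, $o$ also attacks $d$ under maximal filters on $H$. So $d$ has at most $k$ attackers.

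It remains to bound $|Z|$. Let $\Pi$ be the set of pairs $(o,h)$ such that $h\in H$ and $o$ attacks $h$ under maximal filters on $H$. Then $|\Pi|\le k|H|$. If $z\in Z$ is witnessed by the route $(s,z,h)$, then $z\in P_h$, so $(z,h)\in\Pi$. Hence $|Z|\le k|H|$.

Now let the routing be symmetric and single-path. Assign each pair $(o,h)\in\Pi$ to the node preceding $h$ on the route from $o$ to $h$. For $z$ as above, the pair $(z,h)$ is assigned to $z$. A second pair is also assigned to $z$:

- If $s\notin H$, then $s$ has the unfiltered next hop $z$ toward $h$. Thus $(s,h)\in\Pi$.
- If $s\in H$, then $(h,z,s)$ is a route by symmetry. Thus $(z,s)\in\Pi$.

It follows that $2|Z|\le|\Pi|\le k|H|$. □

Neither constant can be lowered.

**Proposition 4.** *For every $k\ge1$, there is a directed network with $\sigma_k=(1+k)\mu_k$ and an undirected network with $\sigma_k=(1+k/2)\mu_k$. In both, $\mu_k=k+1$ and routing is along unique shortest paths.*

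**Proof.** Take *hubs* $h_0,\dots,h_k$. In the directed version, add a *relay* $r_{ij}$ with arcs $(h_i,r_{ij})$ and $(r_{ij},h_j)$ for each ordered pair $i\ne j$. In the undirected version, add one relay $r_{ij}=r_{ji}$ for each unordered pair, with edges to both hubs. The hubs and relays form the *core*, whose size is
$$c=(k+1)(1+k)\qquad\text{or}\qquad c=(k+1)(1+k/2),$$
respectively.

Add $c$ disjoint cliques of $k+1$ *clients* each, and join every client to every hub by an edge. Client–hub edges have length 10, and all other arcs have length 1. Perturb the lengths slightly, keeping them undirected in the undirected version, so that shortest paths become unique and remain shortest for the original lengths.

The routes have the following properties.

- Distances within the core are at most 4, so routes between core nodes stay in the core. The route from $h_i$ to $h_j$ is $(h_i,r_{ij},h_j)$.
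- A hub reaches each client directly.
- A client reaches the members of its own clique directly. Toward every other destination, its next hop is a hub.
- The next hop of a relay is always a hub.

Place maximal filters on the hubs and apply Lemma 1. If $d$ is a client, then all its transit nodes are hubs, and its attackers are the other $k$ members of its clique.

If $d$ is in the core, then every non-hub other than $d$ has a hub as its next hop. So every attacker of $d$ is a transit node, and is the next hop of a hub. At least one of the $k+1$ hubs equals $d$ or has next hop $d$. Hence $d$ has at most $k$ attackers, and $\mu_k\le k+1$.

Now place fewer than $c$ semi-maximal filters. Some core node $o$ is unfiltered, and some clique contains no filter. A node $d$ of that clique is attacked by the other $k$ members. We show that $o$ attacks it too.

If $o$ is a hub, it uses its edge to $d$. If $o$ is a relay, write its route to $d$ as $(r_{ij},h_j,d)$. The address $h_i$ is accepted on $(r_{ij},h_j)$, and $d$ has no filter. In either case $d$ has $k+1$ attackers, so $\sigma_k\ge c$.

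Proposition 3 now forces $\mu_k=k+1$ and $\sigma_k=c$. □

### 3.2. General routing

Inconsistent tie-breaking among shortest paths is enough to make the ratio unbounded.

**Proposition 5.** *For every odd $n\ge5$, there is an undirected planar network on $n$ nodes, with single-path minimum-hop routing, such that $\mu_1\le4$ and $\sigma_k\ge n-k-3$ for all $k$.*

**Proof.** Let $n=2m+3$. Take nodes $f,h,g$ and the undirected paths $(f,a_i,h)$ and $(h,b_i,g)$ for $1\le i\le m$. Adjacent nodes communicate directly. The remaining next hops are as follows.

- The nodes $a_i$ and $b_i$ use $h$.
- Node $h$ uses $a_1$ toward $f$, and $b_1$ toward $g$.
- Node $f$ uses $a_i$ toward $b_i$, and $a_1$ toward $h$ and $g$.
- Node $g$ uses $b_i$ toward $a_i$, and $b_1$ toward $h$ and $f$.

Every step reduces the hop distance to the destination.

Place maximal filters on $\{f,g,h,a_1\}$. All neighbors of an unfiltered node are filtered, so by Lemma 1 only transit nodes can attack. We have $P_{b_i}=\{a_i,h\}$ and $P_{a_i}=\{b_i,h\}$, while $P_d\subseteq\{a_1,b_1,h\}$ for $d\in\{f,g,h\}$. The placement is therefore 1-secure.

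The arc $(a_i,h)$ lies on a route from $f$, and $(b_i,h)$ lies on a route from $g$. Under any placement of semi-maximal filters, every unfiltered $a_i$ or $b_i$ thus attacks $h$. Hence $\sigma_k\ge2m-k$. □

Since $\sigma_k\le n$, the linear order of this gap is the largest possible.

## 4. Approximation for a fixed number of attackers

### 4.1. A lower bound

We use two results on minimum vertex cover in unweighted $r$-uniform hypergraphs. For every $r\ge4$ and $\varepsilon>0$, approximation within $r-\varepsilon$ is NP-hard [5, Theorem 1.6 and Remark 1.8]. Under the Unique Games Conjecture (UGC), the same holds for every $r\ge2$ [6]. A proof of the UGC has been announced in [8]; we keep it as an explicit hypothesis where it is used.

**Proposition 6.** *Fix $k\ge3$ and $\varepsilon>0$. It is NP-hard to approximate either $\mu_k$ or $\sigma_k$ within $k+1-\varepsilon$, even on directed networks routed along unique shortest paths. Under the UGC, this also holds for $k=1,2$.*

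**Proof.** Let $(V,E)$ be a $(k+1)$-uniform hypergraph with cover number $\tau$. The network consists of $V$, a hub $h$, and $|V|+1$ *victims* for each $e\in E$. Join $h$ to every other node by an edge, and add an arc from each $v\in e$ to each victim of $e$. With unit lengths, the unique shortest path between two nodes is the direct arc if there is one, and otherwise the two-arc path through $h$.

Filter $h$ and the nodes of a vertex cover. Only $h$ is ever a transit node, so a filter of either type at the first hop drops every forged packet. The only remaining attacks go from a node of some $e$ to a victim of $e$. Each victim has at most $k$ attackers, so $\sigma_k\le\tau+1$.

Conversely, let $H$ be $k$-secure for either filter type. If $|H|\le|V|$, then each $e$ has an unfiltered victim, so $H$ must meet $e$. If $|H|>|V|$, then $V$ is a smaller cover. In both cases $H$ yields a cover of size at most $|H|$.

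Thus $\tau\le\mu_k\le\sigma_k\le\tau+1$. Replacing the hypergraph by a large constant number of disjoint copies makes the additive term negligible. □

### 4.2. Covering model

Fix $k\ge1$ and either filter type. Multi-path routing is allowed. For $U\subseteq N$, let $Y_d(U)\subseteq U\setminus\{d\}$ be the set of attackers of $d$ when exactly the nodes of $U$ are *unfiltered*. This set grows with $U$.

Call $U$ *insecure* if $|Y_d(U)|>k$ for some $d\in N$. A placement is $k$-secure if and only if it meets every insecure set. A *$d$-block* is a set $B$ of $k+1$ nodes with $Y_d(B\cup\{d\})=B$.

**Lemma 7.** *The following hold for all $U\subseteq N$ and $d\in N$.*

(i) *$U\cap P_d\subseteq Y_d(U)$.*

(ii) *If $o\in Y_d(U)$, then $o\in Y_d(U')$ for every $U'$ containing $o$ and $U\cap(P_d\cup\{d\})$.*

(iii) *If $|Y_d(U)|>k$, then $U$ contains an insecure set of $k+1$ nodes, or a set $B\cup\{d\}$ where $B$ is a $d$-block.*

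**Proof.** Part (i) follows from Lemma 1. For (ii), all nodes after $o$ on a route to $d$ lie in $P_d\cup\{d\}$. Passing from $U$ to $U'$ therefore adds no filter to the route of the attack.

For (iii), if $|U\cap P_d|>k$, then any $k+1$ nodes of $U\cap P_d$ form an insecure set by (i). Otherwise, extend $U\cap P_d$ to a subset $B$ of $Y_d(U)$ of size $k+1$. By (ii), all nodes of $B$ attack $d$ when the unfiltered set is $B\cup(U\cap\{d\})$. □

Every minimal insecure set thus has $k+1$ or $k+2$ nodes. Filtering the union of a maximal family of disjoint minimal insecure sets gives a $(k+2)$-approximation.

To improve this ratio, let $k\ge2$. A *cluster* is a pair $(K,Q)$ of disjoint node sets, with $|K|=k-1$ and $|Q|=4$, such that $(K\cup Q)\setminus\{q\}$ is insecure for every $q\in Q$. A $k$-secure placement contains a node of $K$ or at least two nodes of $Q$.

For node costs $w_v\ge0$ and $W\subseteq N$, let $L(W)$ be the optimal value of the following linear program, where $x(U)=\sum_{v\in U}x_v$:

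$$\text{minimize}\quad\sum_{v\in W}w_vx_v\tag{1a}$$

$$\text{s.t.}\quad x(U)\ge1\quad\text{for all insecure }U\subseteq W\text{ with }|U|\le k+2,\tag{1b}$$

$$2x(K)+x(Q)\ge2\quad\text{for all clusters with }K\cup Q\subseteq W,\tag{1c}$$

$$x_v\ge0\quad\text{for all }v\in W.\tag{1d}$$

The program has size $n^{O(k)}$, and $L(N)$ is a lower bound on the cost of a $k$-secure placement.

The coefficients in (1c) sum to $2(k+1)$. Hence a cluster, like an insecure set of $k+1$ nodes, forces some variable to be at least $1/(k+1)$. The next lemma handles the case in which neither is present.

**Lemma 8.** *Fix $k\ge2$. If $W$ contains no cluster and no insecure set of $k+1$ nodes, then $W$ can be partitioned in polynomial time into at most five sets, none of which is insecure.*

**Proof.** Fix $d\in W$. We claim that some set $T_d\subseteq W\setminus\{d\}$ of at most two nodes meets every $d$-block contained in $W$.

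Put $P=P_d\cap W$ and $S=Y_d(W)$. By Lemma 7(i) and the hypothesis, $P\subseteq S$ and $|P|\le k$. Every $d$-block in $W$ is a subset of $S$. If $|S|\le k+1$, there is at most one such block, and one node suffices.

Suppose that $|S|\ge k+2$, and that some $d$-block $B\subseteq W$ has at least three nodes outside $P$. Choose $v\in P\setminus B$ if possible, and otherwise choose any $v\in S\setminus B$. Let $Q$ consist of $v$ and three nodes of $B\setminus P$, and let $K=(B\cup\{d\})\setminus Q$. Then $|K|=k-1$.

We check that $(K,Q)$ is a cluster. Deleting $v$ from $K\cup Q$ leaves the insecure set $B\cup\{d\}$. Deleting any other $q\in Q$ leaves
$$U'=(B\setminus\{q\})\cup\{v,d\}.$$
Since $q\notin P_d$, Lemma 7(ii) gives $B\setminus\{q\}\subseteq Y_d(U')$. If $v\in P$, then $v\in Y_d(U')$ by Lemma 7(i). Otherwise $P\subseteq B$, so $P\cup\{d\}\subseteq U'$, and $v\in Y_d(U')$ by Lemma 7(ii) with $U=W$. In both cases $U'$ is insecure. Thus $(K,Q)$ is a cluster, contrary to the hypothesis.

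Therefore, when $|S|\ge k+2$, every $d$-block in $W$ contains at least $k-1\ge1$ nodes of $P$. As $|P|\le k$, it omits at most one node of $P$. Any $\min\{2,|P|\}$ nodes of $P$ can serve as $T_d$, which proves the claim.

Form an undirected graph on $W$ by joining each $d$ to the nodes of $T_d$. A subgraph with $j$ nodes has at most $2j$ edges, so it has a node of degree at most 4. Removing such nodes one at a time, and coloring them in reverse order, gives a proper 5-coloring. No color class contains a node $d$ together with a $d$-block. By Lemma 7(iii), no color class is insecure. □

### 4.3. Rounding algorithm

Initialize $H=\emptyset$ and $W=N$.

**Step 1.** Delete from $W$ every node that lies in no minimal insecure subset of $W$. If $W=\emptyset$, return $H$.

**Step 2.** Find an optimal solution $x$ of (1). If $x_v\ge1/(k+1)$ for some $v$, move one such $v$ from $W$ to $H$ and go to Step 1.

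**Step 3.** Partition $W$ by Lemma 8, let $I$ be a class of largest cost, and return $H\cup(W\setminus I)$.

**Proposition 9.** *For either filter type, any destination-based routing and any nonnegative costs, the algorithm returns a $k$-secure placement in polynomial time for each fixed $k\ge2$. Its approximation ratio is at most $k+1$ for $k\ge3$, and at most $16/5$ for $k=2$.*

**Proof.** There are at most $n$ returns to Step 1. In Step 3 all variables are less than $1/(k+1)$, so $W$ satisfies the hypothesis of Lemma 8.

Steps 1 and 2 preserve the property that every minimal insecure set meets $H$ or is contained in $W$. Since $I$ contains no insecure set, the output is $k$-secure.

Restricting a feasible solution of (1) to a subset of $W$ gives a feasible solution for that subset. Hence Step 1 does not increase $L(W)$, and moving $v$ in Step 2 lowers it by at least $w_vx_v\ge w_v/(k+1)$. At termination,
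$$w(H)\le(k+1)\bigl(L(N)-L(W)\bigr).\tag{2}$$
This suffices if the algorithm stops in Step 1.

In Step 3, the only covering constraints are those of type (1b) with $|U|=k+2$. By Step 1, each $v\in W$ occurs in one of them. The other $k+1$ variables in that constraint sum to less than 1, so $x_v>0$.

Let $(\lambda_U)$ be an optimal dual solution. Complementary slackness gives $w_v=\sum_{U\ni v}\lambda_U$ for every $v\in W$. Summing over $v$ yields $w(W)=(k+2)L(W)$, and so
$$w(W\setminus I)\le\tfrac45(k+2)L(W).\tag{3}$$
By (2) and (3), the ratio is at most $\max\{k+1,\tfrac45(k+2)\}$. This equals $k+1$ for $k\ge3$ and $16/5$ for $k=2$. □

Propositions 6 and 9 determine the best ratio for every fixed $k\ge3$. For maximal filters, the two smaller values of $k$ can be handled as well.

**Proposition 10.** *For $k=1,2$, a $k$-secure placement of at most $(k+1)\mu_k$ maximal filters can be found in polynomial time.*

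**Proof.** Let $k=2$. The proof of Lemma 8 uses two nodes for $T_d$ only if $|P|=2$ and $|S|\ge4$. We rule out this case.

No $o\in S\setminus P$ has a next hop in $P$, since $P\cup\{o\}$ would then be insecure by Lemma 1. By the same lemma, every node of $S\setminus P$ therefore has $d$ as a next hop. So any three nodes of $S$ form a $d$-block, and any four form a cluster with $K=\{d\}$. This contradicts the hypothesis of Lemma 8.

Hence $|T_d|\le1$ for all $d$, and three colors suffice. The coefficient in (3) becomes $8/3$, so the overall ratio is at most 3.

Let $k=1$. Filter the nodes of a maximal family of disjoint insecure pairs, and let $W$ be the set of remaining nodes. As $W$ contains no insecure pair, Lemma 1 shows that, for every $d$, we have $|P_d\cap W|\le1$ and no node of $W$ has a next hop toward $d$ in $W\setminus\{d\}$. For $U\subseteq W$, it follows that
$$Y_d(U)=\begin{cases}U\cap P_d,&d\notin U,\\ U\cap Y_d(W),&d\in U.\end{cases}$$

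Form the digraph on $W$ with an arc $(o,d)$ whenever $o\in Y_d(W)$. A set $U\subseteq W$ is insecure exactly when the subgraph it induces has a node of in-degree at least 2. Deleting the fewest nodes to make all in-degrees at most 1 has a polynomial-time 2-approximation [4], and we filter the nodes that it deletes.

An optimal placement meets each chosen pair, and its intersection with $W$ is feasible for this deletion problem. The total number of filters is therefore at most $2\mu_1$. □

## 5. Approximation for an unbounded number of attackers

We now let $k$ be part of the input.

**Proposition 11.** *Under single-path routing, $\mu_k$ can be approximated within $1+2\ln n$ in polynomial time. For some constant $c>0$, approximation within $c\ln n$ is NP-hard.*

**Proof.** We may assume $k<n-1$. For $o\ne d$, let $E_{od}=\{o\}$ if $o\in P_d$. Otherwise let $E_{od}$ consist of $o$ and its next hop toward $d$. By Lemma 1, $o$ fails to attack $d$ exactly when $H$ meets $E_{od}$. This is a covering problem of the partition type studied in [2].

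The function
$$\varphi(H)=\sum_{d\in N}\min\bigl\{n-1-k,\ |\{o\ne d:H\cap E_{od}\ne\emptyset\}|\bigr\}$$
is integer-valued, nondecreasing and submodular, with $\varphi(\emptyset)=0$. A placement is $k$-secure exactly when $\varphi(H)=\varphi(N)$. For such functions, the greedy algorithm has ratio at most $1+\ln\max_v\varphi(\{v\})$ [11], which is at most $1+2\ln n$.

For the lower bound, pad the sets of a hitting set instance with private elements until all have the same size $k+1$. This does not change the optimum. The reduction in Proposition 6 has polynomial size, so the logarithmic NP-hardness of set cover [10] carries over. □

For semi-maximal filters, we reduce from depth-three minimum monotone satisfying assignment (MMSA$_3$). Its input is a conjunction of *clauses*. Each clause is a disjunction of *terms*, and each term is a conjunction of unnegated variables. The goal is to satisfy the formula with the fewest true variables. For every fixed $\varepsilon\in(0,1)$, approximation within $2^{\log^{1-\varepsilon}m}$ on formulas of size $m$ is NP-hard [3].

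**Proposition 12.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate $\sigma_k$ within $2^{\log^{1-\varepsilon}n}$ when $k$ is part of the input, even under single-path routing.*

**Proof.** Take a formula with variables $v_1,\dots,v_q$, where $q\ge4$, and optimum $\tau\ge1$. By repeating terms, assume that each clause has exactly $t$ terms. Set
$$M=2q+1,\qquad k=(t-1)M+q.$$

Create nodes $v_0,v_1,\dots,v_{q+1}$ and $s_1,\dots,s_q$. Write $h=v_{q+1}$, and let $e_j=(v_{j-1},v_j)$ for $1\le j\le q+1$. For each clause $C$, create a victim $d_C$, together with $M$ *senders* for each of its $t$ terms.

We will make certain addresses acceptable on certain arcs. A *permit* is a pair of one of two forms:

- $(s_i,e_j)$, where $j\ne i$;
- $(s_i,(\ell,v_0))$, where $\ell$ is a sender whose term contains $v_i$.

Create one further node for each permit.

By default, every node other than $h$ has next hop $h$, and $h$ forwards directly to the destination. There are two exceptions.

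(a) Toward $d_C$, the senders of $C$ have next hop $v_0$, and $v_{j-1}$ has next hop $v_j$ for $1\le j\le q+1$.

(b) Toward the node $z$ of a permit $(s_i,(u,v))$, the nodes $s_i,u,v$ follow the path $(s_i,u,v,z)$.

Each $D_d$ is a tree directed toward $d$. Let $A$ consist of all arcs used. Inspection of the routes gives three facts about semi-maximal filters.

1. If $o\ne v_q$, the only address accepted on $(o,h)$ is $o$.
2. For a sender $\ell$, the addresses accepted on $(\ell,v_0)$ are $\ell$ and those $s_i$ for which $v_i$ occurs in its term.
3. The address $s_i$ is accepted on $e_j$ exactly when $j\ne i$. It is also accepted on every arc $(h,d_C)$.

By facts 2 and 3, an unfiltered sender of $C$ attacks $d_C$ if some variable of its term is unfiltered. When $v_0$ is filtered, the converse holds too.

Given a satisfying assignment, filter $v_0$, $h$ and the true variables. By fact 1, no node other than $v_q$ can attack a destination toward which its next hop is $h$. Hence a node that is not a victim has at most $4\le k$ attackers. A victim $d_C$ can be attacked only by the $q$ variables and by the senders of its at most $t-1$ false terms. These number at most $k$, so $\sigma_k\le\tau+2$.

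Conversely, let $H$ be $k$-secure with $|H|\le q$, and set exactly the variables in $H$ to true. If a clause $C$ were false, then all its unfiltered senders would attack $d_C$. There are at least $tM-q=k+1$ of them, a contradiction. If instead $|H|>q$, set all variables to true. In both cases $H$ yields a satisfying assignment with at most $|H|$ true variables.

Thus $\tau\le\sigma_k\le3\tau$, and $n$ is polynomial in $m$. An algorithm with ratio $2^{\log^{1-\varepsilon}n}$ would approximate MMSA$_3$ within $2^{\log^{1-\varepsilon/2}m}$ for all large $m$. □

## 6. Summary and future research

Under complete communication, tolerating $k$ attackers per victim changes both consequences of the vertex cover decomposition in [1]. Semi-maximal filters can cost a factor of $1+k/2$, $1+k$ or $\Theta(n)$ more than maximal filters, according to the class of routing. The best approximation ratio is $k+1$ for both types and every fixed $k\ge3$, unless P = NP. For maximal filters this extends to $k=1,2$ under the UGC, so the factor 2 survives the first tolerated attacker.

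Two fixed values of $k$ remain open for semi-maximal filters. Under the UGC, the best ratio lies between 2 and 3 for $k=1$, and between 3 and $16/5$ for $k=2$. Our hardness constructions use asymmetric routes, so symmetric routing may admit better ratios. We also do not know whether Proposition 12 holds for consistent routing.
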